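# Locally Private Learning of Markov Random Fields: Treewidth Without Interaction, Clique Number With It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private methods for high-dimensional data usually collect noisy marginals once and fit a graphical model to them. We ask how many users are needed to learn a Markov random field with arbitrary potentials in total variation, and show that the answer depends on interaction. For a fixed graph and a large alphabet of size $m$, sequential protocols need $m^{\Theta(\omega)}$ users, where $\omega$ is the clique number. For one-round protocols the exponent is the treewidth, up to a logarithmic factor, on every graph. Ising models on $d$ spins can be learned to constant accuracy from $O(d^7)$ users sequentially, but require $2^{\Omega(d)}$ users in one round. The upper bound extends to every exponential family on a finite domain.

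## 1 Introduction

Under local differential privacy (LDP), each user randomizes their own record before the server sees it. Estimating an arbitrary distribution on $[m]^d$ then takes about $m^{2d}$ users. Practical methods for estimation and data synthesis therefore measure low-dimensional marginals and combine them through a graphical or maximum-entropy model [8, 29].

Without privacy, graphical structure is enough. For example, Ising models can be learned in total variation (TV) from a number of samples proportional to the number of parameters, whatever their size [12]. Such bounds rest on hypothesis selection, which is exponentially more expensive under LDP [17]. As far as we know, two basic questions were open. Can graphical models with arbitrary potentials be learned under LDP from polynomially many users? If so, can the measurements be fixed in advance?

**Our contributions.** The answers are yes and no, respectively. First, we learn every $D$-dimensional exponential family on a finite domain $\mathcal X$ from $O(D^3\log|\mathcal X|)$ users, each sending one bit. Second, we prove on every graph that one round requires an exponent nearly linear in the treewidth. Third, we extend this lower bound to any number of rounds. At small constant accuracy and constant privacy budget, the numbers of users are as follows.

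| Model | One round | Sequential |
|---|---|---|
| Fixed graph, treewidth $k$, clique number $\omega$, $m\to\infty$ | $m^{\Omega(k/\log k)}$ to $O(m^{2k+2})$ | $\Omega(m^{2\omega})$ to $O(m^{3\omega}\log m)$ |
| Ising, $d$ spins | $2^{\Theta(d)}$ | $O(d^7)$ |
| Ising, $\sqrt d\times\sqrt d$ grid | $2^{\Theta(\sqrt d)}$ | $O(d^4)$ |

### 1.1 Related Works and Comparisons

For discrete distributions and smooth densities, non-interactive protocols attain the known LDP rates [1, 4, 13]. Exponential gains from interaction are known for masked parities [19], and for halfspaces under adversarial input distributions [9, 10]. Those constructions do not give lower bounds here, because our whole data distribution must be a graphical model on a prescribed graph.

With a trusted curator, Li, Wang and Cheng [21] bound the TV error of PrivBayes [28] by telescoping over conditional distributions. We use that argument for the one-round upper bound. Zhang et al. [27] learn the parameters of Markov random fields with a trusted curator, at a cost exponential in the interaction strength.

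Selecting among $N$ general hypotheses under LDP requires $\Omega(N)$ users [17]. Theorem 4.1 reduces this to $O(D^2\log N)$ in the nearly realizable case, when the log-densities lie in a $D$-dimensional space. Combining exponential weights with informative queries is an established method [5, 15]. The new step is showing that informative queries always exist. We build them from a regularized M-estimator of scatter [23], a relative of Forster's transform [16] and of the rescaling used to learn halfspaces by statistical queries [3].

The lower bound uses an elementary version of the classical smoothing property of the Radon transform. We place it in a graph with the concurrent flows that Marx [24] used for constraint satisfaction, together with Toom's multiplication by interpolation [26].

## 2 Local Differential Privacy

There are $n$ users, holding independent records from a distribution $p$ on a finite set $\mathcal X$. We write $p[f]=\sum_xp(x)f(x)$. Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/4$. The letters $c,C$ denote positive absolute constants that may change between lines.

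**Definition 2.1.** In an *$r$-round protocol*, the server draws a public random seed. In each round, all users simultaneously send a message from a countable set. Its law depends on the sender's record, the seed, and the earlier rounds. The protocol is *$\epsilon$-LDP* if, for every seed, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$. It is *sequential* if user $j$ speaks only in round $j$.

A protocol *learns* a class to accuracy $\alpha$ if, for every $p$ in the class, its output satisfies $\mathrm{TV}(\hat p,p)\le\alpha$ with probability at least $2/3$. Sampling synthetic data from $\hat p$ costs no further privacy.

## 3 Models and Algorithms

### 3.1 Markov Random Fields

Let $\mathcal L$ be a $D$-dimensional space of real functions on $\mathcal X$ that contains the constants. Its exponential family $\mathcal E(\mathcal L)$ consists of the positive distributions $q$ with $\log q\in\mathcal L$. Fix a basis $\phi:\mathcal X\to\mathbb R^D$ and write $\log q=\langle\lambda_q,\phi\rangle$. Since $\mathcal L$ contains the constants, $\phi$ never vanishes.

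For a graph $G$ on $d$ vertices, let $\mathcal M(G,m)$ be the class of positive distributions on $[m]^d$ that factor over the cliques of $G$. This is an exponential family with
$$D=\sum_{\text{cliques }S}(m-1)^{|S|}=O_G(m^\omega),$$
where the sum includes the empty clique.

A function is *pairwise* if it is a sum of terms that each depend on one vertex or one edge. An *Ising model* has $m=2$ and a pairwise log-density, so external fields are allowed.

### 3.2 Reweighted Marginals

Let $\mathcal Q\subset\mathcal E(\mathcal L)$ be finite. Fix $\tau>0$ and any $B>2\max_{q,q'\in\mathcal Q}\|\lambda_q-\lambda_{q'}\|$. The value of $B$ will not affect our bounds.

**Normalization.** For an invertible matrix $A$, put
$$\sigma(x)=\frac{A\phi(x)}{\|A\phi(x)\|},\qquad w(x)=\min\{\|A\phi(x)\|,1\}.$$
Given a distribution $\pi$ on $\mathcal Q$ with mixture $\bar q=\mathbb E_{q\sim\pi}q$, choose $A$ so that
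$$\bar q[w\sigma\sigma^\top]+\tau AA^\top/B^2=\tau I.\tag{1}$$
Lemma 6.1 shows that this is possible.

**Query selection.** Draw independent $g,g'\sim N(0,I_D)$. The *random query for $\pi$* is chosen uniformly from the three functions
$$w,\qquad \operatorname{sign}\langle g,\sigma\rangle,\qquad w\operatorname{sign}\langle g,\sigma\rangle\operatorname{sign}\langle g',\sigma\rangle .$$

**The protocol.** Set $\tau=\alpha/(4D)$ and $\eta=\tanh(\epsilon/2)$. Let $\pi_1$ be uniform on $\mathcal Q$. For $j=1,\dots,n$:

1. The server draws the random query $f_j$ for $\pi_j$.
2. User $j$ sends $y_j\in\{-1,1\}$ with mean $\eta f_j(x_j)$.
3. The server sets $\pi_{j+1}(q)\propto\pi_j(q)\exp\big(-(y_j-\eta q[f_j])^2/4\big)$.

Finally, the server draws $J$ uniformly from $[n]$ and outputs $\hat p\sim\pi_J$. The protocol is $\epsilon$-LDP because $|f_j|\le1$ and $(1+\eta)/(1-\eta)=e^\epsilon$.

## 4 Accuracy of the Algorithms

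**Theorem 4.1.** Suppose $p$ is within TV distance $\alpha/(1000D)$ of a member of $\mathcal Q$. If
$$n\ge \frac{CD^2\log|\mathcal Q|}{\alpha^2\epsilon^2},$$
then the protocol above satisfies $\mathrm{TV}(\hat p,p)\le\alpha$ with probability at least $2/3$.

**Theorem 4.2.** Every $D$-dimensional exponential family on $\mathcal X$ can be learned to accuracy $\alpha$ by a sequential $\epsilon$-LDP protocol with
$$n=O\!\left(\frac{D^3\log(|\mathcal X|/\alpha)}{\alpha^2\epsilon^2}\right).$$
In particular, $O_G(m^{3\omega}\log(m/\alpha)/(\alpha\epsilon)^2)$ users suffice for $\mathcal M(G,m)$. For Ising models, even on an unknown graph, $O(d^6(d+\log(1/\alpha))/(\alpha\epsilon)^2)$ users suffice.

*Proof.* See Section 6.1 for a sketch and Appendix A for full proofs of both theorems. ∎

For comparison, noisy marginals give the following baseline.

**Proposition 4.3.** If $G$ has treewidth $k$, then $\mathcal M(G,m)$ can be learned in one round from $O(d^3m^{2k+2}/(\alpha\epsilon)^2)$ users.

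*Proof.* Complete $G$ to a chordal graph with cliques of size at most $k+1$. Along a perfect ordering, $p$ is a Bayesian network whose parent sets $\Pi_i$ have size at most $k$ [20].

Assign $\lfloor n/d\rfloor$ users to each marginal $p_i$ of $(x_{\Pi_i},x_i)$. Each user applies randomized response with budget $\epsilon/2$ to every bit of the one-hot encoding. Debiasing and clipping at zero gives
$$\mathbb E\|\hat p_i-p_i\|_1\le Cm^{k+1}\sqrt{d/n}/\epsilon.$$
Normalize the rows of $\hat p_i$ to obtain conditionals, using the uniform distribution for a zero row. Let $\hat p$ be their product.

For nonnegative rows $a,\hat a$, the $\ell_1$ distance between their normalizations is at most $2\|a-\hat a\|_1/\|a\|_1$. Replacing one conditional at a time, as in [21], gives
$$\|\hat p-p\|_1\le\sum_i\mathbb E_p\|\hat p(\cdot\mid x_{\Pi_i})-p(\cdot\mid x_{\Pi_i})\|_1\le2\sum_i\|\hat p_i-p_i\|_1 .$$
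Markov's inequality finishes the proof. ∎

**Discussion.** The class $\mathcal M(G,m)$ includes every positive distribution on a largest clique, with the other coordinates independent and uniform. For small $\alpha$, sequential learning on $s$ points requires $\Omega(s^2/(\alpha\epsilon)^2)$ users [1]. The sequential exponent of $m$ therefore lies between $2\omega$ and $3\omega$. The dependence on $\alpha$ and $\epsilon$ in Theorem 4.2 is optimal up to the logarithm.

## 5 Lower Bound

**Theorem 5.1.** There are absolute constants $c,k_0>0$ with the following property. Let $G$ have treewidth $k\ge k_0$, and let $m\ge2$. Every $r$-round $\epsilon$-LDP protocol that learns the pairwise models in $\mathcal M(G,m)$ to accuracy $1/4$ has
$$n\ge\frac{c\,m^{c\kappa/r}}{r\epsilon^2},$$
where one may take

- (a) $\kappa=k/\log k$ for every $G$, once $m\ge m_0(G)$;
- (b) $\kappa=k$ for complete or planar $G$, and every $m$;
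- (c) $\kappa=k^{1/10}$ for every $G$ and every $m$.

*Proof.* Combine Lemmas 6.4 and 6.5, which are proved in Appendices B and C. ∎

Taking $m=2$ and the complete graph gives the following.

**Corollary 5.2.** At $\epsilon=1$, learning Ising models on $d$ spins in one round requires $2^{\Omega(d)}$ users. A protocol with polynomially many users requires $\Omega(d/\log d)$ rounds.

**Discussion and comparison.** The theorem covers every local randomizer and every method of post-processing. Thus no one-round method improves the exponent in Proposition 4.3 by more than a factor $O(\log k)$, on any graph. On planar graphs the factor is constant.

The hard models have large potentials, and this is necessary. The symmetrized KL divergence between two models is the inner product of their parameter difference and their marginal difference. With polynomially bounded parameters, inverse-polynomial accuracy in the marginals would therefore suffice.

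## 6 Proof Sketches and Key Lemmas

### 6.1 Proof Sketch for Theorems 4.1 and 4.2

**Lemma 6.1.** Equation (1) has an invertible solution for every $\bar q$ and all $\tau,B>0$.

For the random query $f$, define $\rho(q,q')^2=\mathbb E_f(q[f]-q'[f])^2$. This distance is a seminorm of $q-q'$, and it is at most $2\,\mathrm{TV}(q,q')$. The main step is a converse on average.

**Lemma 6.2.** For every $\pi$ and every $q\in\mathcal Q$,
$$\pi\{q':\mathrm{TV}(q,q')>2D\tau\}\le\frac{144}{\tau^2}\,\mathbb E_{q'\sim\pi}\,\rho(q,q')^2 .$$

The sign of $q'-q$ is the sign of a linear function of $\sigma$. Its correlation with that function therefore has no cancellation, and (1) keeps it from being small. Exponential weights drives the right-hand side to zero, which proves Theorem 4.1. A covering argument gives Theorem 4.2.

### 6.2 Proof Sketch for Theorem 5.1

**Definition 6.3.** The pair $(G,m)$ *carries $\ell$ bits* if there is an injection $\iota:\{0,\dots,2^\ell-1\}^2\to[m]^d$ such that:

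1. the image of $\iota$ is the zero set of a nonnegative pairwise function $E_*$;
2. for every real polynomial $Q(u,v)$ of degree at most two, some pairwise function $E_Q$ satisfies $E_Q\circ\iota=Q$.

Such a pair can represent a Gaussian concentrated near an unknown line in the plane. Learning it in TV requires locating the line very precisely. Each round can improve the precision by only a limited factor.

**Lemma 6.4.** If $(G,m)$ carries $\ell\ge C$ bits, then every protocol as in Theorem 5.1 has $n\ge c\,2^{\ell/(12r)}/(r\epsilon^2)$.

**Lemma 6.5.** In each case of Theorem 5.1, $(G,m)$ carries $\ell$ bits for some $\ell\ge c\kappa\log_2m$.

## 7 Discussions and Future Topics

Under local privacy, the clique number governs sequential learning of Markov random fields, and treewidth governs one-round learning. We have not determined the exact exponents. The gap between $2\omega$ and $3\omega$ remains, as do the factor $\log k$ and the weaker bound for small alphabets on general graphs. Our sequential protocol may also need exponential computation at the server.

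## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1 Proof of Lemma 6.1

Let $\psi(s)=s$ for $s\le1$ and $\psi(s)=1+\log s$ for $s\ge1$. Then $\psi$ is continuously differentiable, and $s\psi'(s)=\min\{s,1\}$. On invertible matrices, define
$$\Phi(A)=\bar q\big[\psi(\|A\phi\|)\big]+\tau\left(\frac{\|A\|_F^2}{2B^2}-\log|\det A|\right).$$
The first term is nonnegative. The second is $\tau\sum_i(s_i^2/(2B^2)-\log s_i)$, where the $s_i$ are the singular values. It tends to infinity if any $s_i$ tends to zero or infinity. Hence $\Phi$ has a minimizer $A$.

Differentiating $\Phi((I+tH)A)$ at $t=0$ gives
$$\bar q[w\,\sigma^\top H\sigma]+\tau\operatorname{tr}(HAA^\top)/B^2-\tau\operatorname{tr}H=0$$
for every matrix $H$. This is (1). ∎

### A.2 Proof of Lemma 6.2

For unit vectors $z,\sigma$, we have $\mathbb E_g[\langle g,z\rangle\operatorname{sign}\langle g,\sigma\rangle]=\sqrt{2/\pi}\,\langle z,\sigma\rangle$. Apply Cauchy–Schwarz to each of the three query types. For any distributions $q_1,q_2$ and any unit vector $z$, this gives
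$$|q_1[f]-q_2[f]|\le3\rho(q_1,q_2)\qquad\text{for }f\in\{w,\ \langle z,\sigma\rangle,\ w\langle z,\sigma\rangle^2\}.\tag{2}$$

Jensen's inequality gives $\rho(q,\bar q)^2\le\mathbb E_{q'\sim\pi}\rho(q,q')^2$. The lemma is therefore trivial unless $\rho(q,\bar q)\le\tau/12$, which we now assume. By Markov's inequality, it suffices to show that $\mathrm{TV}(q,q')>2D\tau$ implies $\rho(q,q')\ge\tau/12$.

Write $h=\log(q'/q)=\langle\xi,A\phi\rangle$, where $A^\top\xi=\lambda_{q'}-\lambda_q$. Taking the trace in (1) gives $\bar q[w]\le D\tau$. If $\|\xi\|\le1$, then (2) gives
$$\mathrm{TV}(q,q')=q[(1-e^h)_+]\le q[\min\{|h|,1\}]\le q[w]\le D\tau+\tau/4,$$
a contradiction. So $\|\xi\|>1$.

Put $z=\xi/\|\xi\|$ and $\chi=\langle z,\sigma\rangle$. Then $\|A^\top z\|\le B/2$. Equation (1) gives $\bar q[w\chi^2]\ge3\tau/4$, and (2) gives $q[w\chi^2]\ge\tau/2$.

The functions $e^h-1$ and $\chi$ have the same sign. Since $|h|\ge\|A\phi\|\,|\chi|$ and $|\chi|\le1$,
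$$|e^h-1|\ge\tfrac12\min\{|h|,1\}\ge\tfrac12w|\chi|.$$
Consequently,
$$q'[\chi]-q[\chi]=q[(e^h-1)\chi]\ge\tfrac12q[w\chi^2]\ge\tau/4 .$$
By (2), $\rho(q,q')\ge\tau/12$. ∎

### A.3 Proof of Theorem 4.1

Let $q_*\in\mathcal Q$ satisfy $\mathrm{TV}(p,q_*)\le\delta:=\alpha/(1000D)$. Let $\rho_j$ be the distance associated with $\pi_j$. Define
$$\Delta_j(q)=\eta(q[f_j]-p[f_j]),\qquad \zeta_j=y_j-\eta p[f_j],\qquad L_j(q)=\Delta_j(q)^2-2\Delta_j(q)\zeta_j.$$
The update is $\pi_{j+1}(q)=\pi_j(q)e^{-L_j(q)/4}/Z_j$, where $Z_j$ is the normalizer.

Given the past and $f_j$, the variable $\zeta_j$ is centered and lies in an interval of length two. Hoeffding's lemma [11] and $|\Delta_j|\le2$ give
$$\mathbb E\big[e^{-L_j(q)/4}\mid\text{past},f_j\big]\le e^{-\Delta_j(q)^2/8}\le1-\Delta_j(q)^2/16 .$$
Using $\log Z_j\le Z_j-1$, we get
$$\mathbb E\log Z_j\le-\frac{\eta^2}{16}\,\mathbb E\,\mathbb E_{q\sim\pi_j}\rho_j(p,q)^2.$$

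On the other hand, $\prod_jZ_j\ge|\mathcal Q|^{-1}\exp(-\sum_jL_j(q_*)/4)$, and $\mathbb EL_j(q_*)\le4\eta^2\delta^2$. Summing over $j$ yields
$$\mathbb E\rho_J(p,\hat p)^2\le\frac{16\log|\mathcal Q|}{n\eta^2}+16\delta^2 .$$
Also $\rho_J(q_*,\hat p)^2\le2\rho_J(p,\hat p)^2+8\delta^2$. Lemma 6.2 with $\tau=\alpha/(4D)$ now gives
$$\Pr[\mathrm{TV}(q_*,\hat p)>\alpha/2]\le\left(\frac{48D}{\alpha}\right)^2\left(\frac{32\log|\mathcal Q|}{n\eta^2}+40\delta^2\right).$$
The second term contributes less than $0.1$. Since $\eta\ge\epsilon/3$, the first contributes at most $0.2$ when $C$ is large enough. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 4.2

Let $\delta=\alpha/(2000D)$ and $T=\lceil\delta^{-1}\log(|\mathcal X|/\delta)\rceil$. Classify each $q\in\mathcal E(\mathcal L)$ by which of the inequalities
$$\langle\lambda_q,\phi(x)\rangle\ge-j\delta,\qquad x\in\mathcal X,\quad 0\le j\le T,$$
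it satisfies. These are $H=|\mathcal X|(T+1)$ halfspaces in $\mathbb R^D$, so there are at most $(H+1)^D$ classes [7].

If $q,q'$ lie in the same class, then at each $x$ either both values are below $\delta/|\mathcal X|$, or their ratio lies in $[e^{-\delta},e^\delta]$. Hence $\mathrm{TV}(q,q')\le2\delta$.

Let $\mathcal Q$ contain one member of each class. Since $D\le|\mathcal X|$, we have $\log|\mathcal Q|\le CD\log(|\mathcal X|/\alpha)$. Apply Theorem 4.1. For Ising models on an unknown graph, take $D=1+d+\binom d2$. ∎

## Appendix B. Proof of Lemma 6.4

Set $N=2^\ell$ and $M=\lfloor N^{1/(12r)}\rfloor$. Let $\theta=(a,b)$ be uniform on $[0,1)^2$. For $0\le u<N$, put $t_u(\theta)=au/N+b$. A *level-$j$ square* is a cell of the regular partition of $[0,1)^2$ with side $M^{-3j}$.

### B.1 Averages Along Lines

**Lemma B.1.** Let $f_u:\mathbb R\to[-1,1]$ be measurable, and put $F(\theta)=N^{-1}\sum_uf_u(t_u(\theta))$. For $\theta$ uniform on any level-$(j-1)$ square,
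$$\mathbb E\operatorname{Var}(F\mid\text{level-}j\text{ square})\le152/M.$$

*Proof.* Rescaling the square to $[0,1)^2$ only changes the argument of each $f_u$ by an affine map. So we may take $j=1$.

Partition $\mathbb R$ into intervals of length $M^{-2}$. Let $g_u$ equal the average of $f_u$ on each interval, and put $h_u=f_u-g_u$. Then $|h_u|\le2$.

Suppose $|u-u'|\ge N/M$. Under $\theta\mapsto(t_u,t_{u'})$, the preimage of a product of two intervals is a parallelogram of $\ell_\infty$ diameter at most $3/M$. The product $h_u(t_u)h_{u'}(t_{u'})$ integrates to zero over each such parallelogram. Those not contained in the unit square cover at most $12/M$ of its area. Therefore
$$|\mathbb E\,h_u(t_u)h_{u'}(t_{u'})|\le48/M.$$
The remaining pairs $(u,u')$ form a fraction at most $3/M$ of all pairs. It follows that
$$\mathbb E\Big(N^{-1}\sum_uh_u(t_u)\Big)^2\le60/M.$$

Let $\theta^\circ$ be the lower left corner of the level-one square containing $\theta$. We have $g_u(t_u(\theta))=g_u(t_u(\theta^\circ))$ unless $t_u(\theta)$ is within $2M^{-3}$ of an interval endpoint. That event has probability at most $4/M$. By Jensen's inequality, $N^{-1}\sum_ug_u(t_u(\theta))$ is within mean squared distance $16/M$ of its value at $\theta^\circ$.

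Thus $F$ is within mean squared distance $2(60+16)/M$ of a function of the square. The conditional mean does at least as well. ∎

### B.2 The Hard Models

Put
$$\mu_\theta(u)=\frac N4\big(1+t_u(\theta)\big)\in[N/4,3N/4],\qquad Q_\theta(u,v)=\frac{\pi(v-\mu_\theta(u))^2}{N}.$$
Choose $E_Q$ linearly in $Q$, by fixing it on monomials. Define the positive pairwise model
$$p_\theta\propto\exp(-E_{Q_\theta}-\beta E_*).$$
The functions $E_{Q_\theta}$ are bounded uniformly in $\theta$. We can therefore fix $\beta$ so large that every $p_\theta$ puts mass at most $1/N$ outside the image of $\iota$.

Comparison with the Gaussian integral gives $\sum_{v=0}^{N-1}e^{-Q_\theta(u,v)}=\sqrt N+O(1)$, uniformly in $\theta$ and $u$. Up to TV error $O(N^{-1/2})$, a sample from $p_\theta$ is therefore $\iota(u,v)$, where $u$ is uniform and the conditional law of $v$ depends only on $t_u(\theta)$. For large $N$, the same comparison shows that
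$$p_\theta\big\{\iota(u,v):|v-\mu_\theta(u)|\le2\sqrt N\big\}\ge0.99.\tag{3}$$

Let $\bar p_j$ be the average of $p_{\theta'}$ over the level-$j$ square containing $\theta$. For any fixed $f:[m]^d\to[-1,1]$, the function $\theta\mapsto p_\theta[f]$ has the form in Lemma B.1, up to $O(N^{-1/2})$. Hence, on every level-$(j-1)$ square,
$$\mathbb E(p_\theta[f]-\bar p_j[f])^2\le C/M.\tag{4}$$

Next suppose that $p_\theta$ and $p_{\theta'}$ are both within TV distance $1/4$ of one distribution. Then $\mathrm{TV}(p_\theta,p_{\theta'})\le1/2$. By (3), their two bands intersect in $p_{\theta'}$-mass at least $0.48$. For large $N$, at least $0.45N$ values of $u$ must then satisfy
$$|\mu_\theta(u)-\mu_{\theta'}(u)|\le4\sqrt N.$$
Two of these values differ by at least $0.4N$, which forces $|a-a'|\le80/\sqrt N$.

Consequently, the fraction of a level-$r$ square on which any fixed output is accurate is at most
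$$80M^{3r}/\sqrt N\le80N^{-1/4}\le1/3.\tag{5}$$

### B.3 Comparing Transcripts

Fix the public seed. Consider a user in round $j$, and a transcript of the earlier rounds that has positive probability. Let $W(x)$ be the likelihood of that user's earlier messages on record $x$, normalized so that $W(x_0)=1$ at a fixed record $x_0$. Let $\nu$ be the law of the next message on record $x_0$. Let $W_y$ be the normalized likelihood after also sending $y$.

The probability of a transcript is a product of one factor per user. Privacy, which also holds for prefixes, therefore implies that $W$ and $W_y$ take values in $[e^{-\epsilon},e^\epsilon]$. It also implies that messages with $\nu(y)=0$ never occur.

Given $\theta$ and the earlier rounds, the messages of round $j$ are independent. This user's message has law
$$P(y)=\nu(y)\,p_\theta[W_y]/p_\theta[W].$$
Define an *ideal experiment* in which $\theta$ is again uniform, but the messages of round $j$ are drawn independently from
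$$\bar P(y)=\nu(y)\,\bar p_j[W_y]/\bar p_j[W].$$
All four expectations lie in $[1/e,e]$. Bounding KL by chi-squared divergence gives
$$\mathrm{KL}(\bar P\|P)\le C\sum_y\nu(y)\Big((p_\theta[W_y]-\bar p_j[W_y])^2+(p_\theta[W]-\bar p_j[W])^2\Big).$$

In the ideal experiment, the first $j-1$ rounds depend on $\theta$ only through its level-$(j-1)$ square. Given that square and those rounds, $\theta$ is uniform on the square, while $W$, $W_y$ and $\nu$ are fixed. Since $|W-1|$ and $|W_y-1|$ are at most $2\epsilon$, equation (4) bounds the expected divergence by $C\epsilon^2/M$.

The chain rule for the joint laws of $\theta$ and the transcript now gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le Cnr\epsilon^2/M.$$
This remains true after averaging over the seed.

The ideal transcript depends on $\theta$ only through its level-$r$ square. By (5), the output is accurate with probability at most $1/3$ in the ideal experiment. In the real experiment this probability is at least $2/3$. Pinsker's inequality forces $nr\epsilon^2\ge cM$, and $M\ge2^{\ell/(12r)}/2$. ∎

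## Appendix C. Proof of Lemma 6.5

### C.1 Arbitrary Graphs with Large Alphabets

We use the following result from [24, Section 3], which rests on [14, 18].

> Every graph of treewidth $k\ge k_0$ has $K$ terminal vertices, with $ck\le K\le k$, such that one unit of fractional flow can be routed between every ordered pair of terminals with total flow at most $CK\log k$ through each vertex.

Label the terminals $0,\dots,K-1$, and join each terminal to itself by the trivial path. Put $h=\lfloor K/2\rfloor$, $Y=2^s$ and $\ell=sKh$, where $s$ is chosen below.

**Encoding.** Write $u=\sum_{i<K,\,j<h}u_{ij}Y^{i+Kj}$ in base $Y$. Define
$$U(X)=\sum_{i,j}u_{ij}Y^iX^j,\qquad e_{iz}=\sum_{j<h}u_{ij}z^j\quad(0\le z<K).$$
Then $u=U(Y^K)$ and $U(z)=\sum_iY^ie_{iz}$. For $s$ large in terms of $K$, each $e_{iz}$ is a nonnegative integer below $Y^2$. Define $V$ and $e'_{iz}$ from $v$ in the same way.

Terminal $i$ stores the digits $u_{ij},v_{ij}$ for all $j<h$. Divide the $4s$ bits of $(e_{iz},e'_{iz})$ among the paths from $i$ to $z$, giving a path with flow $f$ at most $\lceil4sf\rceil$ bits. Every vertex on a path stores a copy of that path's bits.

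For large $s$, each vertex stores at most
$$Ks+4s\cdot CK\log k+O_G(1)\le C'sK\log k$$
bits, with $C'$ absolute. Take $s=\lfloor\log_2m/(C'K\log k)\rfloor$. For $m\ge m_0(G)$, these bits fit in one symbol, and $\ell\ge c(k/\log k)\log_2m$. This defines the injection $\iota$.

**Enforcing the encoding.** Let $E_*$ count violations of the following conditions:

- each symbol represents a bit string of the prescribed length;
- each terminal's outgoing bits are computed correctly from its digits;
- copies of a bit agree across each edge of its path.

This function is pairwise, and its zero set is exactly the image of $\iota$.

**Representing quadratics.** If $Q$ has degree at most two, then $Q(U(X),V(X))$ has degree at most $2h-2<K$. Lagrange interpolation gives fixed real numbers $\gamma_z$ with
$$Q(u,v)=\sum_{z=0}^{K-1}\gamma_z\,Q(U(z),V(z)).$$
Terminal $z$ stores every $e_{iz}$ and $e'_{iz}$, so the $z$-th term is a function of its symbol. This defines $E_Q$ and proves case (a).

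### C.2 Complete Graphs and Grids

First, if a minor of $G$ carries $\ell$ bits, then so does $G$. Force each branch set to be constant with equality penalties, and pin the unused vertices. Then place each term of a pairwise function on a corresponding vertex or edge.

Let $s=\lfloor\log_2m\rfloor$. View $2^s$ of the symbols as bit strings, and penalize the others. For even $t$, the complete graph on $t$ vertices carries $ts/2$ bits: distribute the bits of $u$ and $v$ among the vertices. A quadratic in $u,v$ is quadratic in these bits, and hence pairwise. This proves case (b) for complete graphs.

For grids, we use the standard planar crossover [2]. Four NAND gates compute XOR in the plane. Three XOR gates then cross two wires, because $a\oplus(a\oplus b)=b$ and $b\oplus(a\oplus b)=a$.

Replace each wire by equality penalties. Replace each NAND gate by a small triangle with inputs $x,y$, output $z$, and the penalty [22]
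$$xy-2(x+y)(1-z)+3(1-z).$$
This penalty is nonnegative on bits and vanishes exactly when $z=1-xy$.

We obtain a fixed planar tile with a terminal on each of its four sides. Its zero-penalty configurations correspond bijectively to a horizontal bit and a vertical bit, each shared by two opposite terminals. The first gate supplies a *special edge* whose endpoints hold these two bits. Thickening the drawing shows that the tile is a minor of a grid of constant side, with each terminal's branch set containing the midpoint of its side.

Arrange $t\times t$ tiles and force facing terminals to agree. Add an equality penalty on the special edge of each diagonal tile. Apply all penalties separately to each of the $s$ bit positions.

The zero-penalty configurations now correspond bijectively to words $x_1,\dots,x_t\in\{0,1\}^s$. The special edge of tile $(i,j)$ holds $(x_i,x_j)$, so every pairwise function of these words is represented. Hence a grid of side $Ct$ carries $ts/2$ bits.

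Finally, a planar graph of treewidth $k$ has a grid minor of side at least $ck$ [25]. Every graph of treewidth $k$ has one of side at least $ck^{1/10}$ [6]. Since $s\ge\frac12\log_2m$, this completes cases (b) and (c). ∎
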